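\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}

\begin{document}

\title{Divide-and-Conquer Implementations Of Nondeterministic Symmetric Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An automaton is \emph{symmetric} if reordering its input never changes its
output. Pritchard proved that a symmetric deterministic automaton with $n$
states can be evaluated by divide-and-conquer, along an arbitrary binary tree,
with only $n$ states. He left the nondeterministic case open. We extend his
theorem to \emph{residual} nondeterministic automata, and to residual weighted
automata over any commutative semiring, assuming only invariance under rotations
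of the input. We then settle the question for unrestricted nondeterministic
symmetric automata: the $n$-state bound fails, and over alphabets of polynomial
size the worst-case cost is $\Theta(n^2)$ states. Over a one-symbol alphabet we
improve the generic $n^2$ bound to $O(n^{3/2}\log n)$, and show that
$\Omega(n^{6/5}/\log^{4/5} n)$ states can still be necessary.
\end{abstract}

\section{Introduction}
A finite-state automaton (FSA) consumes its input from left to right. To run it
in parallel, one cuts the input into pieces, summarizes each piece, and merges
the summaries along a binary tree. A machine that does this correctly for every
tree is a \emph{divide-and-conquer automaton} (DCA). The classical way to build
one is functional composition \cite{LF80}. It turns a deterministic FSA with $n$
states into a DCA with $n^n$ states, and a nondeterministic automaton (NFA) with
$n$ states into a nondeterministic DCA with $n^2$ states.

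Symmetric automata, whose output ignores the order of the input, arise when a
node of a network reads the states of its neighbours \cite{PV06}. Pritchard
\cite[Theorem 7]{Pri} showed that for symmetric deterministic FSAs the increase
from $n$ to $n^n$ can be avoided entirely. Independently, Feldman et al.\
\cite{FM+08} simulated symmetric deterministic streaming algorithms by
divide-and-conquer, keeping the message length within a constant factor and
squaring the workspace. They also proved that no comparable simulation exists for
randomized algorithms with private coins. The case of NFAs is posed as an open
problem at the end of \cite{Pri}.

Related work has approached the problem from two sides. For weighted automata
over a field, the appropriate summary is an element of Reutenauer's syntactic
algebra \cite{Reu80}, and DeBenedetto and Chiang \cite{DC18} studied compact
summaries for weighted automata with commuting transition matrices. If instead
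the machine may \emph{choose} its tree, it becomes a grammar in Chomsky normal
form. For unary NFAs, Domaratzki, Pighizzini and Shallit \cite{DPS02} gave such
grammars with $O(n^{2/3})$ variables, and Gawrychowski \cite{Gaw11} improved this
to $O(\sqrt{n\log n})$. Those bounds do not apply to a DCA, which must work on
whatever tree it is given.

This paper extends Pritchard's theorem and shows where the extension stops.
First, Theorem \ref{thm:main} weakens both of his hypotheses while keeping the
bound of $n$ states. Invariance under all permutations is replaced by invariance
under rotations, and determinism is replaced by residuality, a condition
introduced for NFAs by Denis, Lemay and Terlutte \cite{DLT02}. Residual NFAs can
be exponentially smaller than deterministic FSAs. The proof is a short adaptation
of Pritchard's construction.

Second, Theorem \ref{thm:nfa} answers the open problem. The answer for
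unrestricted NFAs is negative: over alphabets of polynomial size, symmetry saves
at most a constant factor on the $n^2$ states of functional composition. Over a
one-symbol alphabet, where every automaton is symmetric, we save a polynomial
factor on $n^2$ but prove that a polynomial increase over $n$ remains
unavoidable. Our two unary bounds do not match.

\section{Preliminaries}\label{sec:prelim}
Weights let us treat the different kinds of automata together. Throughout, $K$ is
a commutative semiring, vectors are row vectors, and $e_q$ is the unit vector of
the state $q$.

\begin{defn}[Automaton]
A \emph{$K$-automaton} is a tuple $\A=(\Sigma,Q,\iota,f,O,\beta)$. Here $\Sigma$,
$Q$ and $O$ are finite sets of symbols, states and outputs, $\iota\in K^Q$, each
$f_\sigma$ is a $Q\times Q$ matrix over $K$, and $\beta$ is a $Q\times O$ matrix
over $K$. For $w=w_1\dotsb w_k\in\Sigma^*$ put $f_w:=f_{w_1}\dotsb f_{w_k}$ and
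$$\nu_\A(w):=\iota f_w\beta .$$
\end{defn}

An NFA is the case where $K$ is the Boolean semiring and $|O|=1$. We then read
vectors as sets of states and $\nu_\A$ as a language. An automaton is
\emph{deterministic} if $\iota$ and all rows of the matrices $f_\sigma$ and
$\beta$ are unit vectors. These are the FSAs of \cite{Pri}.

A \emph{tree for} $w\in\Sigma^+$ is an ordered binary tree, every internal node
having two children, whose leaves spell $w$.

\begin{defn}[DCA]
Consider a tuple $\A'=(\Sigma,Q',\alpha,c,O,\beta')$, where $Q'$ is finite,
$\alpha:\Sigma\to K^{Q'}$, the map $c:K^{Q'}\times K^{Q'}\to K^{Q'}$ is bilinear,
and $\beta'$ is a $Q'\times O$ matrix. Put $\chi(T):=\alpha(\sigma)$ if the tree
$T$ is a leaf labelled $\sigma$, and $\chi(T):=c(\chi(T_1),\chi(T_2))$ if the
root of $T$ has subtrees $T_1,T_2$. We call $\A'$ a \emph{$K$-DCA equivalent to}
$\A$ if $\chi(T)\beta'=\nu_\A(w)$ for every $w\in\Sigma^+$ and every tree $T$ for
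$w$.
\end{defn}

We abbreviate $c(e_p,e_q)$ to $c(p,q)$. If all the $\alpha(\sigma)$, all the
$c(p,q)$ and all rows of $\beta'$ are unit vectors, the DCA is
\emph{deterministic}, and we recover the definition in \cite{Pri}. A
\emph{nondeterministic DCA} is the Boolean case with $|O|=1$. A \emph{run} of
such a DCA labels each leaf $\sigma$ by a state in $\alpha(\sigma)$, and each
node whose children are labelled $p,q$ by a state in $c(p,q)$. Equivalence says
that a tree has a run with an accepting state at its root exactly when the NFA
accepts the string at its leaves.

Functional composition supplies the following well-known baseline.

\begin{thm}\label{thm:compose}
Every NFA with $n$ states has an equivalent nondeterministic DCA with $n^2$
states.
\end{thm}
\begin{proof}
Use the pairs $(p,q)$ as states. Let $\alpha(\sigma)$ consist of the transitions
on $\sigma$, let $(p,q)$ and $(q,r)$ combine to $(p,r)$, and accept $(p,q)$ if
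$p$ is initial and $q$ is accepting.
\end{proof}

\begin{defn}
An automaton $\A$ is \emph{symmetric} if $\nu_\A$ is invariant under permutations
of the input. It is \emph{cyclic} if $\nu_\A(uv)=\nu_\A(vu)$ for all
$u,v\in\Sigma^*$.
\end{defn}

\begin{defn}
A $K$-automaton $\A$ is \emph{residual} if for each state $q$ there is a finitely
supported function $r_q:\Sigma^*\to K$ such that
\begin{equation}\label{eq:res}
e_qf_z\beta=\sum_{t\in\Sigma^*}r_q(t)\,\nu_\A(tz)\qquad\text{for all }z\in\Sigma^*.
\end{equation}
\end{defn}

The residual NFAs of \cite{DLT02} are the NFAs that satisfy \eqref{eq:res} with a
single term for each state. Every symmetric automaton is cyclic, so the last
sentence of our first theorem contains \cite[Theorem 7]{Pri}.

\begin{thm}\label{thm:main}
Let $\A$ be a cyclic $K$-automaton with $n$ states. If $\A$ is residual, or if
$K$ is a field, then $\A$ has an equivalent $K$-DCA with at most $n$ states. If
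$\A$ is deterministic, it has an equivalent deterministic DCA with at most $n$
states.
\end{thm}

Our second theorem describes what happens to NFAs without residuality.

\begin{thm}\label{thm:nfa}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] There is a symmetric NFA with at most $n$ states and $O(n^5)$ input
symbols for which every equivalent nondeterministic DCA has at least
$(1/6-o(1))n^2$ states.
\item[(b)] Every unary NFA with $n$ states has an equivalent nondeterministic DCA
with $O(n^{3/2}\log n)$ states.
\item[(c)] There is a unary NFA with at most $n$ states for which every
equivalent nondeterministic DCA has $\Omega(n^{6/5}/\log^{4/5}n)$ states.
\end{enumerate}
\end{thm}

Section \ref{sec:residual} explains which automata can be made residual. Sections
\ref{sec:mainproof} and \ref{sec:nfaproof} prove the two theorems, and Section
\ref{sec:ideas} lists the questions that remain.

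\section{Looking Inside A Residual Automaton}\label{sec:residual}
The construction in \cite{Pri} replaces each state by a string that leads to it.
Condition \eqref{eq:res} asks for less: the future behaviour of a state only has
to be a \emph{combination} of the future behaviours of strings. In two standard
situations this can be arranged at no cost.

\begin{lemma}\label{lemma:res}
If $\A$ is deterministic, or if $K$ is a field, then $\nu_\A$ is computed by a
residual automaton with no more states than $\A$. In the first case this
automaton is deterministic, and each $r_q$ is the indicator function of one
string.
\end{lemma}
\begin{proof}
In the first case, delete the states that no string reaches. For each remaining
state $q$, let $r_q$ be the indicator of a string that reaches $q$.

In the second case, let $U\subseteq K^Q$ be the span of the vectors $\iota f_t$
for $t\in\Sigma^*$, and choose a basis $\iota f_{t_1},\dotsc,\iota f_{t_m}$ of
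$U$. The space $U$ contains $\iota$ and is invariant under every $f_\sigma$.
Writing $\iota$ and the restrictions of $f_\sigma$ and $\beta$ in this basis
gives an automaton for $\nu_\A$ with $m\le|Q|$ states. Started in state $i$, it
outputs $\nu_\A(t_iz)$ on input $z$.
\end{proof}

Residual NFAs can be much smaller than deterministic ones, even for symmetric
languages. Take the strings over a $d$-symbol alphabet that omit at least one
symbol. A deterministic FSA must remember the set of symbols seen, so it needs at
least $2^d-1$ states. An NFA needs only one state $q_\sigma$ per symbol, which is
initial and accepting and has a loop on each symbol other than $\sigma$. This NFA
is residual: let $r_{q_\sigma}$ be the indicator of a string listing all the
other symbols.

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
By Lemma \ref{lemma:res} we may assume that $\A$ is residual. Write
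$\nu=\nu_\A$, and say that a vector $x\in K^Q$ \emph{stands for} the string $w$
if $xf_z\beta=\nu(wz)$ for all $z\in\Sigma^*$.

\subsection{The Construction}
Put $Q':=Q$, $\beta':=\beta$, $\alpha(\sigma):=\iota f_\sigma$, and
$$c(x,y):=\sum_{q\in Q}y_q\sum_{t\in\Sigma^*}r_q(t)\,xf_t .$$
This map is bilinear because $K$ is commutative. For the deterministic automata
of Lemma \ref{lemma:res} it is Pritchard's combining function, and the resulting
DCA is deterministic. We verify it by moving the left operand's string to the end
of the input and back. This uses the familiar fact that, for a rotation-invariant
function, a two-sided context can be replaced by a one-sided one.

\begin{claim}\label{claim:key}
If $x$ stands for $u$ and $y$ stands for $v$, then $c(x,y)$ stands for $uv$.
\end{claim}
\begin{proof}
For any $z$ we use, in order, the hypothesis on $x$, a rotation, Equation
\eqref{eq:res}, the hypothesis on $y$, and another rotation:
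\begin{align*}
c(x,y)f_z\beta&=\sum_q y_q\sum_t r_q(t)\,\nu(utz)
=\sum_q y_q\sum_t r_q(t)\,\nu(tzu)\\
&=\sum_q y_q\,e_qf_{zu}\beta=\nu(vzu)=\nu(uvz).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The vector $\alpha(\sigma)$ stands for $\sigma$. By Claim \ref{claim:key} and
induction, $\chi(T)$ stands for $w$ whenever $T$ is a tree for $w$. Taking $z$
empty gives $\chi(T)\beta=\nu(w)$.
\end{proof}

The field case can also be read from the theory of syntactic algebras
\cite{Reu80}, and we claim no novelty for it.

\section{Proof of Theorem \ref{thm:nfa}}\label{sec:nfaproof}
In this section all DCAs are nondeterministic.

\subsection{Large Alphabets}
We give every symbol a tag, and accept all strings in which two tags differ. An
NFA can detect this cheaply, so the real computation may assume that the tag is
shared. The device resembles the use of a shared table to separate one-way from
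simultaneous communication \cite{BJKS02}.

\begin{proof}[Proof of Theorem \ref{thm:nfa}(a)]
Let $m\ge3$, $b:=\lceil4\log_2m\rceil$, $E:=\{0,1\}^b$ and
$\Sigma:=E\times\{1,\dotsc,m\}$. The first component of a symbol is its
\emph{tag}. Let $R=(R_e)_{e\in E}$, where each $R_e$ is a family of three-element
subsets of $\{1,\dotsc,m\}$. Define $L_R$ to consist of
\begin{enumerate}
\item all strings whose length is not three,
\item all strings containing two different tags, and
\item all strings $(e,x)(e,y)(e,z)$ with $\{x,y,z\}\in R_e$.
\end{enumerate}
This language is symmetric, and different choices of $R$ give different sets of
strings of length three.

We accept $L_R$ by a disjoint union of automata. Five states handle the first
kind of string. For the second kind we use four states for each $j\le b$, which
record the set of values seen in bit $j$ of the tags. For the third kind we use a
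start state, an accepting state, and states $1,\dotsc,m$. On the symbol $(e,y)$
there are transitions from the start state to $y$, from $y$ to the accepting
state, and from $x$ to $z$ whenever $\{x,y,z\}\in R_e$. This last automaton
accepts exactly the strings $(e',x)(e,y)(e'',z)$ with $\{x,y,z\}\in R_e$. They
include all strings of the third kind, and the others are of the second kind. So
$L_R$ has an NFA with $m+4b+7$ states.

Suppose that every $L_R$ has a DCA with at most $s$ states, where $s\le m^2$. By
adding unused states, we may give all these DCAs the same $s$ states. The data
$\alpha$, $c$ and $\beta'$ then consist of $sm|E|$, $s^3$ and $s$ bits, and they
determine $R$. Hence
$$sm|E|+s^3+s\ \ge\ |E|\binom m3 .$$
Since $|E|\ge m^4$ and $s\le m^2$, we get $s\ge(m-1)(m-2)/6-2m$. Finally choose
the largest $m$ with $m+4b+7\le n$. Then $m=n-O(\log n)$ and $|\Sigma|\le2m^5$.
\end{proof}

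This count does not depend on the rule by which a DCA defines its language. So
part (a) also holds under the more generous rule that a string is accepted when
\emph{some} tree for it has an accepting run.

\subsection{One Symbol: The Upper Bound}
From now on the alphabet is $\{a\}$, and we identify strings with their lengths.
The \emph{size} of a node of a tree is the number of leaves below it. We combine
two standard tools: short cycles make a unary language periodic early
\cite{Chr86}, and a small random set meets every member of a polynomial-size
family of long paths \cite{UY91}.

Let $L$ be the language of the NFA. Any finite family $\F$ of sets of integers
defines a machine with state set $\F$, as follows. Put
$$\alpha(a):=\{X\in\F: 1\in X\},\qquad c(X,Y):=\{Z\in\F: X+Y\subseteq Z\},$$
and let $X$ be accepting if all its positive members lie in $L$. In any run, the
label of a node contains the size of that node. Thus the machine never accepts a
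tree whose size is outside $L$. We only need to choose $\F$ so that it accepts
all the other trees.

\begin{proof}[Proof of Theorem \ref{thm:nfa}(b)]
Assume $n\ge2$, and put $\lambda:=\lceil\sqrt n\ln n\rceil$ and $N:=2n\lambda$.
Call a state \emph{short} if it lies on a closed walk whose length is between $1$
and $\lambda$. Let $\Lambda(p,q)$ be the set of lengths of walks from $p$ to $q$.

For each pair of states joined by a walk of length $\lambda$ that avoids the
short states, fix one such \emph{standard} walk. Its $\lambda+1$ states are
distinct. A sample of $\lceil(2n/\lambda)\ln n\rceil$ independent uniform states
misses it with probability less than $n^{-2}$. So there is a set $H$ of
$O(\sqrt n)$ states that meets every standard walk. Let $\F$ consist of
\begin{enumerate}
\item the singletons $\{z\}$ with $1\le z<N$,
\item the sets $\{z\ge N: z\equiv r \pmod d\}$ with $0\le r<d\le\lambda$, and
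\item the sets $\Lambda(p,q)+e$ with $p,q\in H$ and $e$ an integer,
$|e|\le4\lambda$.
\end{enumerate}
Then $|\F|\le N+\lambda^2+|H|^2(8\lambda+1)=O(n^{3/2}\log n)$. Consider a tree of
size $x\in L$. If $x<N$, the singletons give an accepting run, so assume
$x\ge N$.

\emph{Case 1: some accepting walk of length $x$ visits a short state $v$.} Let
$d\le\lambda$ be the length of a closed walk at $v$. From the portions before and
after one visit to $v$, delete closed subwalks of length divisible by $d$ until
each portion has length less than $nd$. We obtain an accepting walk through $v$
whose length is less than $N$ and congruent to $x$ modulo $d$. Hence every
$z\ge N$ with $z\equiv x\pmod d$ lies in $L$. Label each node of size less than
$N$ by its singleton, and each other node by the set of the second kind, with
modulus $d$, that contains its size. This is an accepting run.

\emph{Case 2: no such walk exists.} Cut an accepting walk of length $x$ into
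blocks of length $\lambda$ and a shorter remainder. Replace each block by the
standard walk with the same ends, and call the result $v_0,\dotsc,v_x$. For
$0\le t\le x$, let $h(t)$ be the position nearest to $t$ with $v_{h(t)}\in H$,
taking the earlier one in case of a tie. Then $h$ is nondecreasing and
$|h(t)-t|\le2\lambda$. Label the node whose leaves are $i+1,\dotsc,j$ by
$$\Lambda(v_{h(i)},v_{h(j)})+\bigl(j-h(j)\bigr)-\bigl(i-h(i)\bigr).$$
This set is in $\F$ and contains $j-i$. The sum of the labels of two siblings is
contained in the label of their parent, because walks concatenate and the shifts
telescope. So we have a run. Every member of the root's label is the length of an
accepting walk: follow $v_0,\dotsc,v_{h(0)}$, then a walk to $v_{h(x)}$, then
$v_{h(x)},\dotsc,v_x$.
\end{proof}

\subsection{One Symbol: The Lower Bound}
Our NFA goes around one cycle several times, and then around a second cycle
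several times. It forgets the first cycle on entering the second. We show that on
a tree with three long legs, a DCA must remember both cycles at once. The cycle
lengths are built from primes with the following property, which will stop the
DCA from using unintended periods.

Let $P$ be a sufficiently large integer, and put $g:=1000P^3$ and
$J:=\lceil2\log_2g\rceil+2$.

\begin{lemma}\label{lemma:primes}
There is a set $\PP$ of $V=\Theta(P/\log P)$ primes in $[P,1.01P]$ with the
following property. Let $W$ be the set of nonnegative multiples of members of
$\PP$. If $w,w+\gamma,\dotsc,w+J\gamma$ all lie in $W\cap[0,g)$, then some member
of $\PP$ divides both $w$ and $\gamma$.
\end{lemma}
\begin{proof}
Select each prime in $[P,1.01P]$ independently with probability $1/6$. By the
prime number theorem and Chebyshev's inequality, $V=\Theta(P/\log P)$ with
probability $1-o(1)$. In that event the property holds for $w=\gamma=0$.

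Fix one of the at most $g^2$ other progressions with all $J+1$ terms in $[0,g)$.
At least $J$ of its terms are nonzero. Call a prime in $[P,1.01P]$ \emph{private}
to a term if it divides that term but does not divide both $w$ and $\gamma$.
Since $J<P$, no prime is private to two terms. Since $g<P^4$, a nonzero term has
at most three private primes. The property can fail for this progression only if
every nonzero term has a selected private prime. This has probability at most
$2^{-J}\le1/(4g^2)$, and a union bound completes the proof.
\end{proof}

Put $g_1:=g$ and $g_2:=g+1$. Our language is
$$L:=\{g_1w_1+g_2w_2: w_1,w_2\in W\}.$$
To accept it, take a directed cycle of length $g_kp$ for each $k\in\{1,2\}$ and
$p\in\PP$. Mark one state on each cycle, and make the marked states initial and
accepting. Allow each transition that enters a marked state with $k=1$ to enter,
instead, any marked state with $k=2$. This NFA has $O(gPV)=O(P^5/\log P)$ states.

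We will show that a DCA for $L$ needs at least $gPV^2/24$ states. Suppose to the
contrary that $\A'$ is a DCA for $L$ with $s$ states, where
\begin{equation}\label{eq:s}
s<gPV^2/24=O(g^2/\log^2P).
\end{equation}

Every integer $y$ can be written uniquely as $g_1\pi_1(y)+g_2\pi_2(y)$ with
integer coordinates and $-g/2<\pi_2(y)\le g/2$. Write $\pi=(\pi_1,\pi_2)$. If
$y\in L$ and $y<g^2/2$, then the numbers $w_1,w_2$ witnessing $y\in L$ lie in
$[0,g/2)$, so $\pi(y)=(w_1,w_2)$. Consequently
\begin{equation}\label{eq:diff}
\pi(y'-y)=\pi(y')-\pi(y)\qquad\text{for }y,y'\in L\cap[0,g^2/2).
\end{equation}
Call $d$ a \emph{period at $y$} if $1\le d\le3s$, $y\le g^2/100$, and $y+td\in L$
for all integers $t\ge0$.

\begin{lemma}\label{lemma:period}
If $d$ is a period at $y$, then for $k=1,2$:
\begin{enumerate}
\item[(i)] $\pi_k(y+d)=\pi_k(y)+\pi_k(d)$;
\item[(ii)] $-d/20\le g_k\pi_k(d)\le21d/20$;
\item[(iii)] some member of $\PP$ divides both $\pi_k(y)$ and $\pi_k(d)$.
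\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau:=\lfloor g^2/(4d)\rfloor$. By \eqref{eq:s} we have $\tau\ge g^2/(5d)$
and $\tau\ge J$. Also $y+\tau d<g^2/2$. Applying \eqref{eq:diff} to consecutive
terms gives
$$\pi_k(y)+t\pi_k(d)=\pi_k(y+td)\in W\cap[0,g)\qquad\text{for }0\le t\le\tau.$$
This proves (i), and (iii) follows from Lemma \ref{lemma:primes}. Taking $t=\tau$
gives
$$g_k\pi_k(d)\ \ge\ -g_k\pi_k(y)/\tau\ \ge\ -y/\tau\ \ge\ -d/20.$$
The upper bound in (ii) follows because $g_1\pi_1(d)+g_2\pi_2(d)=d$.
\end{proof}

Let $\Gamma$ be the directed graph on the states of $\A'$ with an edge from $q$
to $q'$ if $q'\in c(q,r)$ for some $r\in\alpha(a)$. An edge describes the effect
of attaching one more leaf. A \emph{spider} consists of three walks in $\Gamma$,
called its \emph{legs}. The first two start in $\alpha(a)$. The third starts in
$c(q_1,q_2)$, where $q_1,q_2$ are the ends of the first two, and finishes in an
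accepting state. The \emph{size} of a spider is two plus the total length of its
legs.

Spiders describe the accepting runs on the following trees: grow two trees one
leaf at a time, join them, and then attach further leaves one at a time. So the
size of every spider lies in $L$. Conversely, if $x\in L$, then any three
nonnegative integers with sum $x-2$ are the leg lengths of some spider. Inserting
a closed walk into a leg, or deleting one, gives another spider.

Below, a \emph{cycle} is a simple directed cycle of $\Gamma$, and a
\emph{component} is a strongly connected component of $\Gamma$. A cycle of length
$d$ has \emph{colour $k$} if $\pi_k(d)\ne0$; it may have both colours. A walk
\emph{meets} a cycle if they share a state.

For each pair $p=(p_1,p_2)\in\PP^2$, put $x_p:=g_1p_1^3+g_2p_2^3\in L$. Then
$g^2/500\le x_p\le g^2/400$, so $\pi(x_p)=(p_1^3,p_2^3)$ and $s=o(x_p)$. Fix a
spider $S_p$ of size $x_p$ whose legs each have length at most $x_p/3$.

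\begin{claim}\label{claim:div}
Suppose that $S_p$ visits a component containing a cycle of colour $k$ and length
$d$. Then $p_k$ divides $\pi_k(d)$, and $d\ge g|\pi_k(d)|/2$.
\end{claim}
\begin{proof}
Some closed walk, of length $d_0$ with $1\le d_0\le2s$, passes through both a
state of $S_p$ and a state of the cycle. Hence $d_0$ and $d_0+d$ are periods at
$x_p$, and $d$ is a period at $x_p+d_0$. Lemma \ref{lemma:period}(i), applied
three times, gives $\pi_k(d)=\pi_k(d_0+d)-\pi_k(d_0)$. Both terms on the right
are divisible by $p_k$, by Lemma \ref{lemma:period}(iii) and $\pi_k(x_p)=p_k^3$.
The inequality follows from Lemma \ref{lemma:period}(ii).
\end{proof}

We would like a cycle to identify its prime, so we discard a few primes. Call a
component \emph{large} if it has at least $gP^2/2$ states. For each large
component and each colour $k$ occurring in it, fix one of its cycles of colour
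$k$, say of length $d$, and discard the members of $\PP$ that divide $\pi_k(d)$.
Since $d\le s$, we have $0<|\pi_k(d)|<g<P^4$, so this discards at most three
primes. In all we discard at most $12s/(gP^2)\le V^2/(2P)\le V/2$ primes. Call
$p$ \emph{good} if neither $p_1$ nor $p_2$ was discarded. There are at least
$V^2/4$ good pairs.

\begin{claim}\label{claim:unique}
If $p$ is good and $S_p$ meets a cycle of colour $k$ and length $d$, then
$d\ge gP/2$, and $p_k$ is the only member of $\PP$ dividing $\pi_k(d)$.
\end{claim}
\begin{proof}
The component of this cycle is not large. Otherwise Claim \ref{claim:div},
applied to the cycle fixed above, would show that $p_k$ was discarded. Hence
$d<gP^2/2$. By Claim \ref{claim:div}, $\pi_k(d)$ is a nonzero multiple of $p_k$
with $|\pi_k(d)|\le2d/g<P^2$. Both assertions follow.
\end{proof}

The next claim is the reason for using three legs. Each colour must account for
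about half of $x_p$, while a leg holds only a third.

\begin{claim}\label{claim:legs}
For each $p$ and $k$, at least two legs of $S_p$ meet cycles of colour $k$.
\end{claim}
\begin{proof}
Delete cycles from the legs, one at a time, until every leg has length less than
$s$. The resulting spider has size $y\le3s$. The length of each deleted cycle is
a period at the size of the spider left just after its deletion. By Lemma
\ref{lemma:period}(i),
$$g_kp_k^3=g_k\pi_k(y)+\sum_d g_k\pi_k(d),$$
where $d$ runs over the lengths of the deleted cycles, with multiplicity. The
left side is at least $0.49x_p$, because $p_1,p_2\in[P,1.01P]$. If the deleted
cycles of colour $k$ all came from one leg, then Lemma \ref{lemma:period}(ii)
would bound the right side by
$$3s+\tfrac{21}{20}\cdot\tfrac13x_p=(0.35+o(1))x_p,$$
which is a contradiction.
\end{proof}

Let $p$ be good. By Claim \ref{claim:legs}, some leg of $S_p$ meets cycles of
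both colours. Traverse this leg towards the junction of the three legs, which for
the third leg means going backwards. Stop at the first state $v$ by which both
colours have been met. Call the traversed piece, including $v$, the \emph{outer
part} of $S_p$. The rest of this leg, together with the other two legs, is the
\emph{inner part}. The outer part meets both colours by construction, and the
inner part does so by Claim \ref{claim:legs}.

The \emph{signature} of $p$ consists of the number of the chosen leg and the
component of $v$. The state $v$ lies on a coloured cycle, so by Claim
\ref{claim:unique} its component has at least $gP/2$ states.

\begin{claim}\label{claim:sig}
Different good pairs have different signatures.
\end{claim}
\begin{proof}
Suppose that $p$ and $p'$ have the same signature and that $p_k\ne p'_k$. Join
the outer part of $S_p$ to the inner part of $S_{p'}$ by a path of length less
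than $s$ inside the common component, directed as the leg requires. This gives a
spider of size $y\le x_p+x_{p'}+s$, so $y+s\le g^2/100$.

The new spider meets a cycle of colour $k$ that $S_p$ meets, of length $d$ say.
It also meets a cycle of colour $k$ that $S_{p'}$ meets, of length $d'$ say. Thus
$d$ is a period at $y$, and $d'$ is a period at both $y$ and $y+d$. By Lemma
\ref{lemma:period}(iii) and Claim \ref{claim:unique}, the prime $p'_k$ divides
both $\pi_k(y)$ and $\pi_k(y+d)$. By Lemma \ref{lemma:period}(i) it divides
$\pi_k(d)$. But Claim \ref{claim:unique} says that $p_k$ is the only member of
$\PP$ that does so.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nfa}(c)]
At most $2s/(gP)$ components have $gP/2$ or more states. So there are at most
$6s/(gP)$ signatures, which by \eqref{eq:s} is less than $V^2/4$. This
contradicts Claim \ref{claim:sig}. Therefore every DCA for $L$ has at least
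$gPV^2/24=\Omega(P^6/\log^2P)$ states.

Given $n$, choose $P=\Theta((n\log n)^{1/5})$, with a constant small enough that
our NFA has at most $n$ states. The bound becomes
$\Omega(n^{6/5}/\log^{4/5}n)$.
\end{proof}

The key lemma of \cite{Pri} is that the transitions of a minimal symmetric
deterministic FSA commute. A unary NFA has only one transition matrix, so part
(c) shows that for NFAs even commuting transitions do not yield a DCA of linear
size.

\section{Extensions}\label{sec:ideas}
Theorems \ref{thm:compose} and \ref{thm:nfa}(a) determine the nondeterministic
cost up to a constant factor when the alphabet may grow. Several finer questions
remain.

First, the unary exponent lies between $6/5$ and $3/2$, and we do not know its
value. For a fixed alphabet with two or more symbols, the lower bound of Theorem
\ref{thm:nfa}(c) still applies, but we have no upper bound better than $n^2$.

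Second, an unambiguous NFA computes the indicator function of its language over
any field. If it is symmetric and has $n$ states, Theorem \ref{thm:main} with
$K=\mathbb F_2$ gives a DCA with at most $n$ states that accepts when the number
of accepting runs is odd. We do not know whether $O(n)$ states suffice under
ordinary nondeterministic acceptance. The NFAs in our lower bounds are ambiguous.

Finally, all our bounds count states. The time and workspace needed to evaluate
the combining function of a succinctly described automaton, which are considered
in \cite{FM+08, Pri}, are separate questions that we have not addressed.

\end{document}
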